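# Robust Forecast Aggregation against the Best Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ignorant aggregator hears, once, the forecasts of $n$ Bayesian experts whose signals may be correlated in any way. How close can she come to the best of them? Arieli, Babichenko and Smorodinsky left this question open, even for $n=2$. We study it for the $k$-th best expert, $k\le n/2$. For the square loss, the minimal regret depends only on $k/n$. Whenever $k/n\le 1/5$ we find its exact value, an optimal scheme and an optimal adversary. This covers the best of any $n\ge5$ experts, where the regret is $\frac14-n^{-1/2}+O(1/n)$. For two experts, and hence against the median of an even panel of any size, the regret lies between $0.031$ and $0.032$. Once $k/n$ is small, our formula is also exact for the logarithmic loss and for every other regular symmetric scoring rule.

## 1 Introduction

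A patient asks five specialists for the probability that an operation will succeed, and receives five different numbers. All five are honest and competent. Some have seen the same scan, some have talked to each other, and one may know much more than the rest. The patient cannot hope to reconstruct everything they know together. She would settle for doing nearly as well as the best of them, but she does not know who that is.

Three questions fix the model.

- *What does the aggregator know?* She sees one forecast from each expert. She has no prior and no track records.
- *How are the experts related?* They are Bayesians with a common prior. Their signals are otherwise unrestricted.
- *With whom is she compared?* With the expert whose expected loss is smallest or, more generally, $k$-th smallest. Her *regret* is her excess loss under the worst information structure.

The framework is due to Arieli, Babichenko and Smorodinsky (2018), henceforth ABS. Their main benchmark is an omniscient expert who sees all the signals. Against that benchmark, unrestricted correlation makes the forecasts useless, and so, asymptotically, does a large panel of conditionally i.i.d. experts. Their positive results concern two experts who are Blackwell-ordered or conditionally independent. They pose the best-expert benchmark with unrestricted correlation as an open problem.

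### 1.1 Our Contribution

Let $R(n,k)$ be the minimal regret against the $k$-th best of $n$ experts, under the square loss.

Theorem 1 shows that the size of the panel is irrelevant: $R(n,k)$ is a function of $k/n$. It is the limit, at an explicit rate, of convex programs whose constraints involve only three forecasts at a time.

Theorem 2 gives the value. For $n\ge 5k$,
$$R(n,k)=\max_{0<x\le g\le 1/2}\ \min\Big\{(g-x)^2,\ \frac{n-k}{k}\cdot\frac{x}{1-x}\Big(\frac14-g^2\Big)\Big\}.$$
The optimal strategies of both players are explicit.

Theorem 3 shows that $0.031<R(2,1)\le0.032$. Thus unrestricted correlation is strictly harder than the Blackwell-ordered case, whose value is $0.0225$. Combining the three theorems gives the following values, for panels of any size and any dependence.

| $k/n$ | $1/2$ | $1/5$ | $1/10$ | $1/20$ | $1/100$ |
|---|---|---|---|---|---|
| Minimal regret | $0.031$–$0.032$ | $0.0631$ | $0.0904$ | $0.1177$ | $0.1734$ |
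| Simple average, at least | $0.0625$ | $0.16$ | $0.2025$ | $0.2256$ | $0.2450$ |

Theorem 4 extends the exact formula, for small $k/n$, to all regular symmetric scoring rules. For $1/5<k/n\le1/2$ we do not obtain a closed form; see Section 5.1.

### 1.2 Related Literature

Most subsequent work retains the omniscient benchmark and restricts the information structure. Guo et al. (2024) and Chen, Peng and Tang (2026) sharpen the bounds for two conditionally independent experts. Neyman and Roughgarden (2022) improve on a random expert when signals are substitutes.

Other work allows arbitrary correlation but gives the aggregator more knowledge. In de Oliveira, Ishii and Lin (2021), Arieli et al. (2025) and Tang and Zhang (2026), she knows each expert's distribution of reports. In Guo, Li and Mu (2026), she knows or learns the distribution of forecast profiles. They dualize the calibration constraints, as we do, and show that the best expert can then be matched. The distribution of a Bayesian's forecast reveals his expected loss, so the difficulty studied here does not arise in these models.

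We borrow three further ideas. Regret against a quantile of the experts comes from online learning (Chaudhuri, Freund and Hsu, 2009). So does choosing a forecast by first constructing a superprediction (see Vovk and Zhdanov, 2009). Finally, joint laws of posteriors, and their dual description through fair bets, are the subject of the literature on coherent opinions (Dawid, DeGroot and Mortera, 1995; Arieli et al., 2021). Our adversary pays for many individual errors with one event on which everybody is right. That device goes back to Dubins and Pitman (1980).

## 2 Model

The state is $\omega\in\{0,1\}$. An *information structure* is a distribution $\mathbf P$ of the state and $n$ finite-valued signals. Expert $i$ announces $x_i=\mathbf P(\omega=1\mid s_i)$. An *aggregation scheme* is a function $f:[0,1]^n\to[0,1]$.

A symmetric proper scoring rule is specified by its entropy $H$. We assume that $H$ is continuous on $[0,1]$, that $H(0)=0$ and $H(p)=H(1-p)$, and that $H$ is $C^2$ with $H''<0$ on $(0,1)$. The losses of a forecast $x$ in the two states are
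$$l_0(x)=H(x)-xH'(x),\qquad l_1(x)=l_0(1-x)=l_0(x)+H'(x),$$
extended to the endpoints by limits. The square loss has $H(p)=p(1-p)$. Write
$$H_*=H(\tfrac12),\qquad D(x,g)=(1-x)l_0(g)+x\,l_1(g)-H(x).$$

Expert $i$ has expected loss $L_i=\mathbb E H(x_i)$. Let $L_{(k)}$ be the $k$-th smallest of these losses, and define
$$R(n,k)=\inf_f\sup_{\mathbf P}\big[\mathbb E\,l_\omega(f(x_1,\dots,x_n))-L_{(k)}\big].$$
Unless stated otherwise, $2k\le n$. We put $t=k/(n-k)\in(0,1]$ and use the convention $0\cdot\infty=0$.

The convex set of *superpredictions* is
$$\mathcal S=\{(u_0,u_1)\in(-\infty,\infty]^2:\ (1-p)u_0+pu_1\ge H(p)\text{ for all }p\in[0,1]\}.$$

**Lemma 1.** *A pair $u$ is in $\mathcal S$ if and only if some forecast $f$ has $l_0(f)\le u_0$ and $l_1(f)\le u_1$. For the square loss and finite $u$, one can take $f=(1+u_0-u_1)/2$, truncated to $[0,1]$.*

*Proof.* The "if" part is properness. Conversely, if $u_1=\infty$ take $f=0$, and if $u_0=\infty$ take $f=1$. Otherwise let $f$ minimize $(1-p)u_0+pu_1-H(p)$. If $f$ is interior, then $u_1-u_0=H'(f)$. Hence $u_0-l_0(f)=u_1-l_1(f)$, and this number is the nonnegative minimum. If $f=0$, then $u_0\ge0$ and $u_1\ge u_0+H'(0+)\ge l_1(0)$. The case $f=1$ is symmetric. ∎

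## 3 Panels of Arbitrary Size

The aggregator will assign each expert a loss allowance in each state. A benchmark expert who says $x$ contributes $a(x)$ in state 0 and $a(1-x)$ in state 1. Any other expert contributes a bet, paying $c(1-x)$ in state 0 and $c(x)$ in state 1.

**Definition 1.** A *$V$-certificate* is a pair of functions $a,c:[0,1]\to(-\infty,\infty]$ such that, for all $x,y,z$,
$$(1-x)a(x)+x\,a(1-x)\le H(x)+V,\qquad (1-x)c(1-x)+x\,c(x)\le0,\tag{C1}$$
$$\big(a(x)+c(1-z),\ a(1-x)+c(z)\big)\in\mathcal S,\tag{C2}$$
$$\big(a(x)+t\,c(y)+(1-t)c(1-z),\ a(y)+t\,c(x)+(1-t)c(z)\big)\in\mathcal S.\tag{C3}$$

Given a certificate and a profile $\mathbf x$, set
$$U_0(\mathbf x)=\min_{|I|=k}\Big[\frac1k\sum_{i\in I}a(x_i)+\frac1{n-k}\sum_{i\notin I}c(1-x_i)\Big],\qquad U_1(\mathbf x)=U_0(\mathbf 1-\mathbf x).\tag{1}$$

**Proposition 1.** *The pair $(U_0,U_1)$ is always in $\mathcal S$. The scheme that applies Lemma 1 to it guarantees regret $V$.*

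*Proof.* Let $I_0,I_1$ be the minimizing sets. Put $r=|I_0\setminus I_1|$, and let $Z$ consist of the $n-k-r$ experts in neither set.

For each $i\in I_0\cap I_1$, take (C2) with $x=x_i$. Match $I_0\setminus I_1$ with $I_1\setminus I_0$, and for each matched pair $(i,i')$ take (C3) with $x=x_i$ and $y=1-x_{i'}$. Average these $k$ vectors, and average $z$ over the forecasts in $Z$. The total weight on $z$ is $1-rt/k=|Z|/(n-k)$, so no $z$ is needed if $Z$ is empty. Since $t/k=1/(n-k)$, the average is exactly $(U_0,U_1)$. It lies in $\mathcal S$ by convexity.

The scheme therefore loses at most $U_\omega$. Bound both minima by taking $I$ to be the $k$ best experts. Conditioning each term on $x_i$ and using (C1) gives $\mathbb E U_\omega\le\frac1k\sum_{i\in I}L_i+V\le L_{(k)}+V$. ∎

For the square loss, these schemes are essentially all one needs. For even $N$, let $V_N(t)$ be the infimum of the $V$ for which real-valued $a,c$ satisfy (C1)–(C3) on the grid $\Gamma=\{0,\frac1N,\dots,1\}$. This is a convex program in $O(N)$ variables.

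**Theorem 1.** *For the square loss, $V_N(t)\le R(n,k)\le V_N(t)+3/N$. In particular, $R(n,k)$ depends only on $k/n$.*

*Proof.* Let $f$ guarantee regret $V$. Regret is convex in $f$. By averaging, we may assume that $f$ is anonymous and that $f(\mathbf 1-\mathbf x)=1-f(\mathbf x)$.

Consider the linear program that maximizes $\mathbb E[l_\omega(f)-\frac1k\sum_{i\le k}H(x_i)]$ over distributions on $\{0,1\}\times\Gamma^n$, subject to
$$\mathbb E[(\omega-x)\mathbf 1\{x_i=x\}]=0\qquad\text{for all }i\text{ and }x\in\Gamma.$$
Each feasible point is an information structure whose signals are the forecasts. The program is invariant under exchanging the states and under permutations preserving $\{1,\dots,k\}$. At an invariant optimum, the first $k$ experts have a common loss, which is at least $L_{(k)}$. So the value is at most $V$.

An invariant dual solution gives functions $\lambda,\mu$, both odd about $\frac12$, such that for every $(\omega,\mathbf x)$,
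$$l_\omega(f(\mathbf x))\le\frac1k\sum_{i\le k}\big[V+H(x_i)+\lambda(x_i)(\omega-x_i)\big]+\frac1{n-k}\sum_{i>k}\mu(x_i)(\omega-x_i).$$
Set $a(x)=V+H(x)-x\lambda(x)$ and $c(x)=(1-x)\mu(x)$. Then (C1) holds with equality. The profile with $k$ forecasts at $x$ and the rest at $z$ gives (C2). For (C3), put $k$ forecasts at $x$, $k$ at $1-y$ and the rest at $z$. By anonymity, we may list the first block first in state 0 and the second block first in state 1. This proves $V_N\le R(n,k)\le\frac14$.

Conversely, take a grid certificate with $V\le\frac38$. By (C1), $a(0)\le V$ and $c(1)\le0$. Then (C2) gives $a\ge0$ and $c+V\ge0$. Extend $a,c$ to $[0,1]$ by rounding toward $\frac12$, which preserves (C2) and (C3).

If $x\le\frac12$ rounds to $x'$, then $x\le x'$, $\ 1-x\le(1+\frac2N)(1-x')$ and $H(x')\le H(x)+\frac1N$. Hence the two inequalities in (C1) fail by at most $(\frac32+2V)/N$ and $2V/N$. Subtracting $2V/N$ from $c$ and adding it to $a$ yields a $(V+3/N)$-certificate. Now apply Proposition 1. ∎

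## 4 Five or More Experts

### 4.1 A naive scheme

Suppose the prior is $\frac12$, $k$ experts know the state, and the others know nothing. The simple average then has regret $\frac14(1-k/n)^2$, the second row of the table. To do better, the aggregator must respond to a confident minority. The adversary can exploit such a response by producing a confident minority that is wrong.

### 4.2 Optimal Aggregation

For any scoring rule, define
$$V(t)=\max_{0<x\le g\le1/2}\ \min\Big\{D(x,g),\ \frac{x\,(H_*-l_0(g))}{t(1-x)}\Big\}.\tag{2}$$
The maximum exists because the second term vanishes uniformly as $x\to0$.

**Theorem 2.** *For the square loss and $n\ge5k$, we have $R(n,k)=V(t)=(g-s)^2$, where $s\in(0,0.142)$ and $g>0$ are the unique solution of*
$$g^2+2gs(1-s)=\tfrac14,\qquad 2gs^2=t(g-s)^2.\tag{3}$$
*Consequently $R(n,k)=\frac14-\sqrt{k/n}+O(k/n)$.*

We begin with the adversary.

**Proposition 2.** *For every scoring rule and all $2k\le n$, $R(n,k)\ge V(t)$.*

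*Proof.* Fix $0<x<g\le\frac12$ and put $w=t(g-x)(1-x)/x$. The adversary draws a uniformly random set $I$ of $k$ experts. Given $I$, the state is uniform, and one of three scenarios is drawn independently of it, with probabilities proportional to the following weights. A *label* is an element of $\{0,1\}$, and it is *right* if it equals $\omega$.

| Weight | Members of $I$ | Other experts |
|---|---|---|
| $g-x$ | receive the right label | a uniformly random $k$ of them receive the wrong label; the rest receive a blank |
| $x$ | receive one common label, wrong with probability $g$ | receive a blank |
| $w$ | are told the state | receive the right label |

For a member of $I$, a label is wrong with probability $xg/g=x$. For any other expert, it is wrong with probability $t(g-x)/(t(g-x)+w)=x$. So, for everybody, labels produce the forecasts $x$ and $1-x$. A blank produces $\frac12$.

In the first scenario the two labelled groups are exchangeable, so every scheme loses at least $H_*$. In the second it loses at least $H(g)$. Each member of $I$ has expected loss $gH(x)/(g+w)$. Averaged over $I$, the regret is therefore at least
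$$\frac{(g-x)H_*+xH(g)-gH(x)}{g+w}=\frac{g}{g+w}\,D(x,g)+\frac{w}{g+w}\cdot\frac{x(H_*-l_0(g))}{t(1-x)}.$$
This is a convex combination of the two terms in (2). ∎

We turn to the aggregator. Given $V>0$ and $\sigma\in(0,\frac12]$, define for $0<x\le\frac12$
$$b(x)=\begin{cases}V/x,&x\le\sigma/2,\\ 4V(\sigma-x)_+/\sigma^2,&x\ge\sigma/2,\end{cases}\qquad c(x)=(1-x)b(x),\quad c(1-x)=-x\,b(x).\tag{4}$$
Set $c(0)=\infty$, $c(1)=-V$ and $\gamma=tc$.

For Theorem 2, take $s,g$ from (3), and put
$$V=(g-s)^2,\quad \sigma=\tfrac38,\quad h=\tfrac14-g^2,\quad j=4.8,\quad \Phi(u)=\tfrac14-u+j(h-u)^2.$$
Define $a$ as follows.

- For $x\le s$, let $a(x)=V+(2gx-s^2)_+$. Determine $a(1-x)$ by equality in (C1), with $a(1)=V+1$.
- For $s<x\le\frac12$, let $a(x)=\Phi(\gamma(x))$ and $a(1-x)=\max\{\Phi(\gamma(1-x)),\,(1-\sqrt{a(x)})^2\}$.

The optimal scheme follows any expert who announces 0 or 1. Otherwise it announces $(1+U_0-U_1)/2$, truncated to $[0,1]$, with $U_0,U_1$ as in (1). The minima in (1) can be found by sorting.

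### 4.3 Idea of the proof of Theorem 2

The adversary's three scenarios dictate the certificate at $s$. If $k$ experts say $s$ and the rest say $\frac12$, the aggregator should say $g$, so $a(s)=g^2$. If the benchmark knows the state, the other experts' bets can cost at most $V$, so $c(s)=V(1-s)/s$. If two groups contradict each other, she must afford a loss of $\frac14$, so $a(s)+tc(s)=\frac14$. Equations (3) make this last constraint tangent at $s$. Appendix A verifies that the extension above satisfies all the remaining constraints.

## 5 Two Experts

**Theorem 3.** *For the square loss and every $k$, $\ 0.031<\frac{135}{4352}\le R(2k,k)\le0.032$.*

*Proof.* By Theorem 1 we may take $k=1$. Appendix B gives a $0.032$-certificate.

For the lower bound, assign two roles $A,B$ to the experts uniformly at random. The state is uniform. Each label is marked *strong* or *weak*, and the signals are drawn as follows.

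| Probability $\times160$ | Expert $A$ | Expert $B$ |
|---|---|---|
| 36 | strong, right | weak, right |
| 15 | strong, right | weak, wrong |
| 9 | strong, wrong | weak, wrong |
| 9 | weak, right | strong, wrong |
| 6 | weak, wrong | strong, wrong |
| 85 | told the state | strong, right |

For both experts, a strong label is wrong with probability $0.15$ and a weak label with probability $0.4$. When a strong and a weak label agree, the odds that they are right are $36:15$. When they disagree, the odds that the strong one is right are $15:9$. So every scheme has regret at least
$$\frac1{160}\Big(\frac{36\cdot15}{51}+\frac{15\cdot9}{24}-60H(0.15)-15H(0.4)\Big)=\frac{135}{4352}.\qquad∎$$

### 5.1 The remaining range

Some restriction on $k/n$ in Theorem 2 is necessary, since $V(1)\approx0.0285<R(2,1)$. We have not determined the largest ratio at which (2) is exact. For three and four experts, Proposition 2 gives the lower bounds $0.0436$ and $0.0545$. Theorem 1 determines these two values to any desired accuracy, but we do not prove a closed form for them.

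## 6 Other Scoring Rules

Call a scoring rule *regular* if $xH''(x)/H'(x)\to0$ as $x\downarrow0$. Every rule with $H\in C^2[0,1]$ is regular, including the spherical rule. So is the logarithmic rule.

**Theorem 4.** *For every regular rule there is $t_0>0$ such that $R(n,k)=V(t)$ whenever $t\le t_0$. For the logarithmic rule, as $t\to0$,*
$$R(n,k)=\ln2-(1+o(1))\sqrt{2\ln 2\cdot t\ln(1/t)}.$$

Thus the same three scenarios form an exactly optimal adversary for all these rules. The proof is in Appendix C.

## 7 Discussion

### 7.1 Choice of benchmark

The optimal scheme depends on $k$. When some experts are very accurate, one scheme has the right order of loss for all $k$ at once. It averages the forecasts with the precision weights $1/(x_i(1-x_i))$, which ABS introduced for two Blackwell-ordered experts. It follows any expert who announces 0 or 1.

**Proposition 3.** *For every information structure and every $k\le n$, the precision-weighted average has square loss at most $\frac{3\sqrt3}{8}\sqrt{nL_{(k)}/k}$. For fixed $2k\le n$ and $L\to0$, every scheme loses at least $(\frac14-o(1))\sqrt{(n-k)L/k}$ on some structure with $L_{(k)}\le L$.*

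*Proof.* Let $P=\sum_i1/x_i$ and $Q=\sum_i1/(1-x_i)$, and let $I$ be the $k$ best experts. When all forecasts are interior,
$$(1-f)^2=\Big(\frac{P}{P+Q}\Big)^2\le\frac{3\sqrt3}{16}\sqrt{\frac PQ},\qquad \frac1Q\le\frac1{k^2}\sum_{i\in I}(1-x_i).$$
We have $\mathbb E[\omega P]\le n$ and $\mathbb E[\omega(1-x_i)]=L_i$. Cauchy–Schwarz bounds $\mathbb E[\omega(1-f)^2]$ by half the claimed amount. State 0 is symmetric.

For the lower bound, use the adversary of Proposition 2 with $g=\frac13$ and $x\to0$. Members of $I$ lose $(1+o(1))x^2/t$, and the aggregator loses at least $(1+o(1))x/(4t)$. ∎

### 7.2 Extensions

The upper bounds use only calibration, $\mathbb E[\omega\mid x_i]=x_i$. Theorems 1–3 also hold when the experts report conditional expectations of any $[0,1]$-valued quantity. Indeed, replacing that quantity by a coin with that bias adds the same constant to every square loss. Forecasts over three or more outcomes, and asymmetric scoring rules, remain open.

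## Appendix A. Proof of Theorem 2

We first eliminate $z$ from the definition of a certificate.

**Lemma 2.** *Let $c$ be given by (4), and put $\chi(p)=(1-p/\sigma)_+^2$ and $W=(1-t)V$. For the square loss, (C2) and (C3) hold if, for all $p\le\frac12$ and all $x,y$,*
$$(1-p)a(x)+p\,a(1-x)\ge p(1-p)+V\chi(p),\tag{5}$$
$$\big[(1-p)a(x)+p\gamma(x)\big]+\big[p\,a(y)+(1-p)\gamma(y)\big]\ge p(1-p)+W\chi(p).\tag{6}$$

*Proof.* Each family of pairs in (C2) and (C3) is closed under exchanging coordinates, so it suffices to test $p\le\frac12$. We must show that $(1-p)c(1-z)+pc(z)\ge-V\chi(p)$.

For $z\ge\frac12$ the left side is nonnegative. For $z\le\frac12$ it equals $b(z)(p-z)$, which is nonincreasing on $[0,\sigma/2]$ and zero beyond $\sigma$. On $[\sigma/2,\sigma]$, use $(\sigma-z)(z-p)\le(\sigma-p)_+^2/4$. ∎

**Parameters.** The first equation in (3) defines $g$ as a decreasing function of $s$. Hence $2gs^2/(g-s)^2$ increases from 0. At $s=0.142$ we have $g=0.39279\ldots$, and this ratio exceeds $\frac14$. So (3) has a unique solution in the stated range for each $t\le\frac14$.

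At $(s,g)$, both terms in (2) equal $V=(g-s)^2$. By Propositions 1 and 2, it remains to show that $(a,c)$ is a $V$-certificate.

Put $v=g-s$, $Y=2gs$, $T=tV$ and $\varepsilon=s/(2g)$. Then
$$T=sY,\qquad h+T=Y,\qquad s^2=\varepsilon Y,\qquad W=V-T=\tfrac14-2Y+s^2.$$
Since $s=\sqrt t/2+O(t)$, these identities give the expansion in the theorem. The quantities $h$, $Y=h/(1-s)$, $T$ and $\varepsilon$ increase with $s$, so
$$g>0.3927,\quad V>0.0628,\quad Y<0.1116,\quad h<0.0958,\quad T<0.01585,\quad\varepsilon<0.181.$$

Note that $\Phi(h-\eta)=g^2+\eta+j\eta^2$, and let $\nu=\Phi(-T)=g^2+Y+jY^2$. Since $\frac12-g=h+(\frac12-g)^2\ge h+h^2$,
$$(1-g)^2-\nu\ge Y\big[1-2s-(j-2(1-s)^2)Y\big]\ge0.27s.\tag{7}$$
We will also use the identity
$$H(x)+V=(1-x)(x+v)^2+x(1-x-v)^2.\tag{8}$$

**Step 1: (C1).** The condition on $c$ holds with equality, as does the condition on $a$ for $x\le s$. For $s<x\le\frac12$, the two branches of the maximum require
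$$\Sigma(x):=H(x)+V-(1-x)\Phi(\gamma(x))-x\Phi(\gamma(1-x))\ge0\quad\text{and}\quad|\sqrt{a(x)}-x|\le v.$$

First let $x\le\frac3{16}$, and put $\zeta=1-s/x$. Then $\gamma(x)=h-Y\zeta$, $\ \gamma(1-x)=-T$ and $x+v=g+\zeta x$. Since $Y\le2gx$,
$$(x+v)^2-a(x)=\zeta^2(x^2+2gx-jY^2)\ge\zeta^2(x^2+0.36x).\tag{9}$$
By (7), $(1-x-v)^2-\nu\ge0.27x(1-\zeta)-1.215\zeta x+\zeta^2x^2$. Using (8) and $(1-x)/x\ge\frac{13}3$, we obtain
$$\Sigma(x)\ge x^2(2.56\zeta^2-1.485\zeta+0.27)\ge0.054x^2.\tag{10}$$

Next let $x\ge\frac3{16}$. Put $u=1-2x\le\frac58$, $\ m=128T/9<0.2255$ and $B=tb(x)=m(u-\frac14)_+$. Expanding,
$$\Sigma=V-jh^2-\tfrac14u^2+(1+2jh)Bu-\tfrac j4B^2(1+3u^2).$$
For $u\le\frac14$ this exceeds $0.003$.

On $[\frac14,\frac58]$, replace $1+3u^2$ by its maximum $\frac{139}{64}$. This gives a quadratic lower bound that agrees with $\Sigma$ at both endpoints. Its leading coefficient is at most $-\frac14+1.92m-2.6m^2<0.051$. So it falls at most $0.051(\frac3{16})^2$ below its smaller endpoint value. Both endpoint values are at least $0.054(\frac3{16})^2$, by (10) and the bound $0.003$. Hence $\Sigma\ge0$.

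Finally, $\sqrt{a(x)}\ge g\ge x-v$, and (9) gives $\sqrt{a(x)}\le x+v$ up to $x=\frac3{16}$. Beyond that point, $|\gamma'|\le4T/\sigma^2<0.451$. Also $\Phi'^2\le4j\Phi$, because $4jg^2\ge1$. So $\sqrt{a(x)}$ has slope at most $0.451\sqrt j<1$ there, and the bound persists.

**Step 2: inequality (5).** In each case below $a(x)\le a(1-x)$, so it suffices to treat $x\le\frac12$. Since $\sigma\le g$, we have $V\chi(p)\le(V/g^2)(g-p)_+^2$.

If $x>s$, let $f=\min\{\sqrt{a(x)},\frac12\}\ge g$. Then $a(x)\ge f^2$ and $a(1-x)\ge(1-f)^2$. The left side of (5) is at least $p(1-p)+(f-p)^2$, which suffices.

If $x\le\varepsilon s$, then $a(x)=V$ and $a(1-x)=V+1-x$. The left side is $p(1-p)+V+p(p-x)$. This suffices because $x\le2V$ and $\chi(p)\le1-2p$.

If $\varepsilon s\le x\le s$, put $d=s-x$. By (8),
$$a(x)=(g-d)^2-d^2,\qquad a(1-x)=(1-g+d)^2+d^2(1-x)/x.$$
The left side of (5) is $p(1-p)+(g-p)^2-2d(g-p)+d^2p/x$. This settles $p\ge g$.

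For $p<g$, since $1-V/g^2=4\varepsilon(1-\varepsilon)$, it is enough that
$$4\varepsilon(1-\varepsilon)(g-p)^2-2d(g-p)+d^2p/x\ge0.$$
Write $g-p=gu$ and $d=\theta(1-\varepsilon)s$, with $u,\theta\in[0,1]$. After division by $4\varepsilon(1-\varepsilon)g^2$, the expression becomes
$$u^2-\theta u+\frac{\theta^2(1-u)}{2/(1-\varepsilon)-2\theta}\ \ge\ \frac{(3-2\theta)u^2-\theta(3-\theta)u+\theta^2}{3-2\theta}.$$
The last numerator has discriminant $\theta^2(\theta-1)(\theta+3)\le0$, so it is nonnegative.

**Step 3: inequality (6).** For every $x\ge s$ we have $\gamma(x)\in[-T,h]$ and $a(x)\ge\Phi(\gamma(x))$. For $x\ge1-s$ this follows from $a(x)\ge(1-g)^2$ and (7). For $x\le s$ we have $\gamma(x)\ge h+2g(s-x)$ and $a(x)\ge g^2-2g(s-x)$. Thus $a+\gamma\ge\frac14$ everywhere, with equality at $s$.

The brackets in (6) equal $p(a+\gamma)+(1-2p)a$ and $p(a+\gamma)+(1-2p)\gamma$. We may therefore assume $x\le s\le y$. The cases $p=0$ and $x=0$ are immediate. With $e=\frac12-p$, the second bracket is at least
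$$pg^2+(1-p)h+\min_{0\le\eta\le Y}(jp\eta^2-2e\eta).\tag{11}$$
With $r=x/s$, the first bracket equals
$$(1-p)V-pT+Y\big[(1-p)(r-\varepsilon)_++p/r\big].\tag{12}$$

*Case $p\ge0.3$.* By the AM–GM inequality, (12) is at least
$$(1-p)g^2+ph-Y\big(1-2\sqrt{p(1-p)}\big)\ge(1-p)g^2+ph-2.09Ye^2.$$
The minimum in (11) is at least $-e^2/(jp)$, and $\chi(p)\le e^2$. So (6) follows from
$$1-\frac1{jp}>0.3>\tfrac14+0.09Y+s^2=2.09Y+W.$$

*Case $p\le0.3$.* Here $e/(jp)>Y$, so (11) equals $p\nu-(1-p)T$. Put
$$\bar p=\max\{p,\tfrac1{12}\},\qquad q=\sqrt{(1-\bar p)/\bar p},\qquad\kappa=\frac{1-\chi(p)}p=\frac{16}3-\frac{64}9p\le\frac1{\bar p}.$$
The square bracket in (12) is at least $p[q^2(r-\varepsilon)+1/r]\ge p(2q-\varepsilon q^2)$. After division by $p$, it suffices to show
$$\kappa(\tfrac14-2Y)+2Y+jY^2+Y\big[2q-\varepsilon(1/\bar p-\kappa)\big]\ge1-p.\tag{13}$$
Replacing $\varepsilon$ by $0.181$ only decreases the left side.

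We claim that $F(p):=2q-0.181/\bar p+6.3p\ge4.3$. For $p\le\frac1{12}$, we have $F\ge2\sqrt{11}-2.172>4.3$. On $[\frac1{12},0.3]$ the function is convex, because $p^3F''\ge\frac12(3-4p)\sqrt p-0.362>0$. Since $F(\frac14)>4.315$ and $-0.05<F'(\frac14)<0$, the tangent at $\frac14$ proves the claim.

Thus (13) follows from
$$\kappa(\tfrac14-1.819Y)+jY^2-(1-6.3Y)(1-p)\ge0.$$
The left side is affine in $p$. At $p=0$ and $p=0.3$ it is at least
$$\tfrac13-3.402Y+4.8Y^2\qquad\text{and}\qquad0.1-1.411Y+4.8Y^2,$$
respectively. Both expressions decrease on $[0,0.1116]$ and are positive at $0.1116$. ∎

## Appendix B. The upper bound in Theorem 3

Take $t=1$, $V=0.032$ and $\sigma=\frac12$ in (4). Define the acute angle $\theta_0$ by $\sin^2\theta_0=4V$. For $x=\sin^2\theta$ with $\theta\in[0,\pi/4]$, put $\theta'=\min\{\theta+\theta_0,\pi/4\}$ and
$$a(x)=V+x\sin^2\theta',\qquad a(1-x)=V+(1-x)\cos^2\theta'.$$
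Then (C1) holds with equality. Write $\alpha=a-V$. By Cauchy–Schwarz,
$$\frac{\alpha(x)}p+\frac{\alpha(1-x)}{1-p}\ge\big(\sqrt{\alpha(x)}+\sqrt{\alpha(1-x)}\big)^2=\cos^2(\theta'-\theta)\ge1-4V.$$
The same holds with $x$ and $1-x$ exchanged. Since $\chi(p)=1-4p(1-p)$, this is (5).

It remains to prove (6), with $W=0$ and $\gamma=c$. The case $p=0$ is immediate. On $[\frac14,\frac34]$ we have $\alpha(x)=x/2$ and $c(x)=8V(1-2x)(1-x)$. Beyond $\frac34$, neither function falls below its value at $\frac34$. So we may assume $x,y\le\frac34$.

On $[0,\frac14]$,
$$x\sin^2(\theta+\theta_0)\ge0.128x+0.744x^2+0.668x^{3/2}(1-x)^{1/2}\ge0.665x-0.0282.$$
The last step uses convexity of the middle expression and its tangent at $0.14$. By the AM–GM inequality, for $x\le\frac14$ and $q\ge1$,
$$q^2\alpha(x)+V/x\ge M(q):=\min\{0.2529q,\ 0.2917q-0.0282q^2\}.\tag{14}$$

The sum $a+c$ equals $0.253$ at $\frac14$. It is at least $0.253$ on $[0,\frac14]$, because $x/2+V/x$ decreases there and $0.2917-0.0282>0.253$. On $[\frac14,\frac34]$ it is a quadratic with minimum above $0.2529$. As in Step 3, we may therefore assume $x\le\frac14\le y$, at a cost of $0.0001p$.

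The first bracket in (6) is then $(1-2p)V+(1-p)\alpha(x)+pV/x$. Minimizing a quadratic in $y$ shows that the second is at least
$$(2p-1)V+\frac{3p}8-\frac{p^2}{256V(1-p)}.$$
With $q^2=(1-p)/p$, it therefore suffices to show
$$q^2\alpha(x)+\frac Vx+\frac1{1+q^2}-\frac{0.1221}{q^2}-0.6251\ge0.$$
For $q\ge4$, the first two terms sum to at least $M(4)>0.71$, which is enough.

For $q\in[1,4]$, replace them by $M(q)$ and call the resulting function $G(q)$. The function $G(q)-q^2/4$ is concave, since the second derivative of $1/(1+q^2)$ is at most $\frac12$. On an interval of length $\delta$, $G$ therefore falls at most $\delta^2/16$ below its smaller endpoint value. The following bounds finish the proof. ∎

| $q$ | 1 | 1.2 | 1.4 | 1.6 | 1.8 | 2 | 2.4 | 3 | 4 |
|---|---|---|---|---|---|---|---|---|---|
| $G(q)>$ | 0.005 | 0.003 | 0.003 | 0.0026 | 0.006 | 0.014 | 0.03 | 0.08 | 0.14 |

## Appendix C. Proof of Theorem 4

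Regularity makes $H'$ slowly varying at 0, with $H'(x)=x^{-o(1)}$ and $H(x)\sim xH'(x)$. Hence $l_0(x)=o(H(x))$, and $l_1(x)\le2H'(x)$ for small $x$. By concavity, $H(x)/x$ is bounded away from zero near 0.

Define $\Theta$ near 0 by $l_1(g)=H_*+\Theta(H_*-l_0(g))$. Its derivative at $H_*-l_0(g)$ is $(1-g)/g$. So $\Theta$ is $C^2$ and $\Theta(d)=d+O(d^2)$. Consequently there are $C,\delta>0$ such that
$$u_0,u_1\ge-\delta,\quad u_0+u_1\ge C\min\{u_0,u_1,0\}^2\quad\Longrightarrow\quad(H_*+u_0,H_*+u_1)\in\mathcal S.\tag{15}$$

**Parameters.** All limits below are as $t\to0$. Let $V=V(t)$, $T=tV$ and $\Delta=H_*-V$. The function $D(x,g)$ increases in $g\ge x$, and $D(x,\frac12)=H_*-H(x)$. So (2) gives $\Delta>0$ and $\Delta\to0$. Define $\xi<\frac12$ by $H(\xi)=\Delta$. Then $H(r\xi)/\Delta\to r$ uniformly for $r\in[0,2]$.

For $0<x\le\xi$, let $g(x)\in(x,\frac12]$ solve $D(x,g)=V$, and put $d(x)=H_*-l_0(g(x))$. By the implicit function theorem, $d(x)$ is the small solution of
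$$(1-x)d-x\Theta(d)=\Delta-H(x).\tag{16}$$
Thus $d(x)=\Delta-H(x)+O(x\Delta)$.

We have $d(x)\le T(1-x)/x$. Otherwise, slightly increasing $g(x)$ would make both terms in (2) exceed $V$. Equality holds at the first coordinate $s$ of a maximizer in (2). So $T=\max_x xd(x)/(1-x)$, which gives
$$T\sim\xi\Delta/4,\qquad s\sim\xi/2.$$
For the logarithmic rule this reads $\xi^2\ln(1/\xi)\sim4t\ln2$, and the stated expansion follows.

**The certificate.** For $x\le\frac12$, let $(c(x),c(1-x))$ equal $(V(1-x)/x,-V)$ if $x\le2\xi$, and $(0,0)$ otherwise. Let
$$(a(x),a(1-x))=\begin{cases}(V+l_0(x),\ V+l_1(x)),&x<T^2,\\(H_*-d(x),\ H_*+\Theta(d(x))),&T^2\le x\le0.9\xi,\\(H_*-0.11\Delta,\ H_*+\Delta),&0.9\xi<x\le2\xi,\\(H_*+\Delta/2,\ H_*+\Delta/2),&2\xi<x\le\frac12.\end{cases}$$
For small $t$ we have $a\ge V$ and $c\ge-V$. Condition (C1) holds with equality for $c$, and for $a$ in the first two ranges. In the last two ranges it follows from $H(x)\ge(0.9-o(1))\Delta$ and $H(x)\ge(2-o(1))\Delta$, respectively.

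**The case $c(z)=0$.** Condition (C2) follows from Lemma 1 in the first two ranges and from (15) in the others.

For (C3), put $E(x)=a(x)+tc(x)-H_*$. The pair in (C3) is $(H_*+u_0,H_*+u_1)$, where $u_0+u_1=E(x)+E(y)$ and $u_0,u_1\ge-2\Delta$.

Let $J=[\xi/4,3\xi/4]$. We have $E\ge0$ on $J$. Outside $J$ we have $E\ge0.01\Delta$, for the following reasons.

- In the first range, $tc(x)\to\infty$.
- In the second range, $E(r\xi)/\Delta=\frac{1+o(1)}{4r}+r-1+o(1)$.
- In the third range, $E/\Delta\ge\frac18-0.11-o(1)$.
- At all remaining points, $a-H_*\ge(0.1-o(1))\Delta$ and $tc\ge-T=-o(\Delta)$.

So (15) applies unless both $x$ and $y$ lie in $J$.

Differentiating (16) on $J$ gives
$$d'=O(\Delta/\xi),\qquad d''=O\big(H'+xH'^2+|H''|\big)=o(\Delta/\xi^2).$$
Hence $E''=2T/x^3-d''\ge\Delta/\xi^2$ on $J$. Since $E(s)=E'(s)=0$,
$$u_0+u_1\ge\frac{\Delta}{4\xi^2}(x-y)^2.$$
On the other hand, $u_0=E(y)+a(x)-a(y)$ and $u_1=E(x)+a(y)-a(x)$. Therefore
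$$\min\{u_0,u_1,0\}^2\le(a(x)-a(y))^2=O(\Delta^2/\xi^2)(x-y)^2.$$
As $\Delta\to0$, (15) applies here too.

**The case $c(z)\ne0$.** By symmetry, assume $z\le2\xi$. In both (C2) and (C3), the first coordinate is at least $a(x)-V$, and the second is at least $V/(3\xi)$.

If $x\ge T^2$, then $a(x)-V\ge(1-o(1))H(T^2)\ge l_0(T^2)$. Also $l_1(T^2)=\xi^{-o(1)}\le V/(3\xi)$. So the pair dominates the losses of the forecast $T^2$.

If $x<T^2$, the first coordinate is at least $l_0(x)$. The second is at least $l_1(x)$. In (C2) this holds by the definition of $a(1-x)$, and in (C3) because $tc(x)\ge\frac12x^{-1/2}\ge2H'(x)$. So the pair dominates the losses of the forecast $x$.

Thus $(a,c)$ is a $V(t)$-certificate for all small $t$. Propositions 1 and 2 give $R(n,k)=V(t)$. ∎
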